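# A Sharp Threshold of 2N Pixels per Hyperplane for Craig's Criterion on Noiseless Dirichlet Mixtures of Small Concentration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Craig's criterion estimates the $N$ endmembers of a hyperspectral image by the vertices of the smallest simplex enclosing its $L$ pixels. Each bounding hyperplane of the true simplex is fixed by $N-1$ pixels on it. We ask how many pixels it must carry before Craig's criterion actually returns that simplex. We study noiseless random mixtures in which each material is absent independently with probability $p$, and the materials present have symmetric Dirichlet abundances of concentration $\gamma$. Both parameters are fixed and $N\to\infty$.

For $\gamma\le 1/4$ and every $p\in(0,1)$, we prove a sharp threshold at $pL=2N$. With high probability, the true simplex is the unique global minimizer above the threshold and is not even a local minimizer below it. The same holds for $\gamma\le1$ if $p\le1/6$ or $p\ge5/6$. In the other cases with $\gamma\le1$, the transition lies between $2N$ and $4N$. For $\gamma\le1$ and $p\le 1/6$, the sufficiently scattered condition also has threshold $2N$, twice the value suggested by earlier experiments.

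***Index Terms***— Hyperspectral unmixing, Craig's criterion, hyperplane, sufficiently scattered condition, phase transition

## 1. INTRODUCTION

Hyperspectral unmixing recovers the spectra of the materials in a scene (the endmembers) from pixels that mix them [1]. When no pixel is pure, a standard approach is Craig's criterion [2], which selects the data-enclosing simplex of least volume. The same principle underlies minimum-volume nonnegative matrix factorization.

The criterion is exact when the abundances satisfy the sufficiently scattered condition (SSC) [3, 4], and a strengthened SSC gives robustness to noise [5]. These results do not say how many pixels are needed. The SSC requires each material to be absent from at least $N-1$ pixels [6]. The survey [7] reports the empirical observation that this many zeros usually suffice for sparse matrices with exponential entries, and the condition has also been tested numerically [8]. Sample bounds are known for approximate estimation from uniform mixtures [9]. Bounds of order $N\log N$ are known for exact identification in the related, signed problem of dictionary learning [10, 11]. We know of no earlier proof of a sharp threshold for Craig's criterion or for the SSC.

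Our starting point is the work of Lin, Chi, Wang and Chan [12]. They treat Craig's problem as $N$ separate hyperplane problems and estimate each hyperplane from $N-1$ pixels. Their guarantee is for Dirichlet abundances with $N$ fixed and $L\to\infty$. This paper shows that, in the parameter ranges given in the abstract, single hyperplanes decide global optimality already when $L$ is proportional to $N$. The number of pixels required on each is $2N$. About $N$ per hyperplane already determine the endmembers (Proposition 2), so in these ranges volume minimization costs a factor of exactly two.

The constant 2 is that of Wendel and Cover [13, 14]. Its necessity follows from Klee's centroid condition [15] and an inequality of Wagner and Welzl [16]. The main work is sufficiency, where every competing simplex in a nonconvex problem must be excluded. We use Gordon's inequality [17] as in [18, 19], Lindeberg's method as in [20], and the interpolation of infinitely divisible laws in [21]. A weighted determinant bound then covers the values of $p$ for which we do not establish the SSC.

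*Notation:* $\mathbf 1$ is the all-one vector and $\mathbf e_j$ the $j$th unit vector. $\|\cdot\|$ is the Euclidean norm, and $\mathbf u_J$ is the restriction of $\mathbf u$ to the index set $J$. We write $x_\pm=\max(\pm x,0)$, and $\|Y\|_k=(\mathbb E|Y|^k)^{1/k}$ for a random variable $Y$. $Z$ is a standard normal variable independent of all others. "W.h.p." means with probability tending to one as $N\to\infty$.

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

The pixels are $\mathbf x[n]=\mathbf A\mathbf s[n]$, $n=1,\dots,L$. The columns of $\mathbf A$ are the $N\ge3$ endmembers, and $\mathcal T$ is their convex hull. We assume the following.

**(A1)** $\mathbf A$ has full column rank.

**(A2)** $\mathbf s[n]=\mathbf r[n]/\mathbf 1^T\mathbf r[n]$, where the entries of all the $\mathbf r[n]$ are independent copies of a variable $\xi$. Vectors $\mathbf r[n]=\mathbf 0$ are discarded.

**(A3)** $\xi=0$ with probability $p\in(0,1)$. With probability $\theta=1-p$, it is gamma distributed with shape $\gamma$, scaled so that $\mathbb E\xi=1$.

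The materials present in a pixel thus have Dirichlet$(\gamma,\dots,\gamma)$ abundances, and $\gamma=1$ gives the exponential entries used in [7]. The variance of $\xi$ is
$$\sigma^2=(1/\gamma+p)/\theta. \tag{1}$$
The $i$th true hyperplane is $\mathcal H_i=\{s_i=0\}$. It carries about $pL$ pixels.

Craig's problem is to minimize $\operatorname{vol}\mathcal T'$ over the $(N-1)$-simplices $\mathcal T'\subset\operatorname{aff}\mathcal T$ that contain all the pixels. We ask when $\mathcal T$ is its unique solution.

## 3. HYPERPLANE-BASED IDENTIFIABILITY ANALYSIS

The hyperplanes having all the data on one side correspond to the cone
$$\mathcal K=\{\mathbf q\in\mathbb R^N:\ \mathbf q^T\mathbf r[n]\ge0\ \ \forall n\}.$$
For a unit vector $\mathbf u$, let $d(\mathbf u)=(1-\max_ju_j^2)^{1/2}$. This is zero exactly when $\mathbf u$ describes a true hyperplane. In dual form, the SSC says that $\mathbf 1^T\mathbf u>1$ for all unit $\mathbf u\in\mathcal K$ other than $\mathbf e_1,\dots,\mathbf e_N$. We use the following standard reformulation.

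**Proposition 1** *Up to the order of rows, enclosing simplices $\mathcal T'$ correspond to invertible matrices $\mathbf Q$ with rows $\mathbf q_i\in\mathcal K$ and $\sum_i\mathbf q_i=\mathbf 1$. Moreover, $\operatorname{vol}\mathcal T'=\operatorname{vol}\mathcal T/|\det\mathbf Q|$.*

*Proof:* By (A1) we may work in the plane $\mathbf 1^T\mathbf s=1$. The barycentric coordinates of $\mathcal T'$ are linear functions $\mathbf q_i^T\mathbf s$ that sum to one. Enclosure means that they are nonnegative on the data. The vertices are the columns of $\mathbf Q^{-1}$, which gives the volume. ∎

### 3.1. Too Few Pixels on a Hyperplane

For $\mathbf w=(w_2,\dots,w_N)$ and small $\tau>0$, consider the new coordinates
$$s_1'=s_1+\tau\sum_{j\ge2}w_js_j,\qquad s_j'=(1-\tau w_j)s_j\quad(j\ge2). \tag{2}$$
They define an enclosing simplex if $\sum_{j\ge2}w_js_j\ge0$ for all pixels on $\mathcal H_1$. The determinant is $1-\tau\mathbf 1^T\mathbf w+O(\tau^2)$. Choosing $\mathbf w$ by separation gives Klee's condition [15]:

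**(F1)** If the centroid of the facet $\mathcal T\cap\mathcal H_1$ is outside the convex hull of the pixels on $\mathcal H_1$, then $\mathcal T$ is not a local minimizer.

**Theorem 1** *Assume (A1)–(A3), with any $N\ge3$, $L$, $p$ and $\gamma$. Given that $\mathcal H_1$ carries $m\ge1$ pixels, $\mathcal T$ is a local minimizer with probability at most $\Pr\{\mathrm{Bin}(m-1,\tfrac12)\ge N-2\}$. The unconditional probability is at most*
$$\Pr\{\mathrm{Bin}(L,p/2)\ge N-2\}.$$
*For fixed $\epsilon>0$, this is $e^{-\Omega(N)}$ when $pL\le(2-\epsilon)N$.*

*Proof:* Wagner and Welzl [16] proved that $m$ independent points from an absolutely continuous law on $\mathbb R^k$ contain a given point in their convex hull with probability at most $\Pr\{\mathrm{Bin}(m-1,\frac12)\ge k\}$. By adding vanishing Gaussian noise, the same bound holds under any law for containment in the interior of the hull. We apply it in $\mathcal H_1$, where $k=N-2$.

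Suppose the centroid is in the hull but not in its interior. By Carathéodory's theorem, $\mathbf 1\in\mathbb R^{N-1}$ then lies in the span of at most $N-2$ of the vectors $(r_2[n],\dots,r_N[n])$. By Fubini's theorem, almost every positive vector has probability zero of lying in such a span. Rescaling the coordinates replaces the law of the data by an equivalent law, so this holds for $\mathbf 1$ too.

Fact (F1) now gives the first claim. The others follow because $m$ is dominated by $\mathrm{Bin}(L,p)$, and from Chernoff's bound. ∎

In particular, with exactly $N-1$ pixels on a hyperplane, Craig's criterion succeeds with probability at most $2^{-(N-2)}$. The next proposition shows that between $N$ and $2N$ the data still determine $\mathcal T$. Similar sparsity arguments appear in [10, 22].

**Proposition 2** *Fix $p,\gamma$ and $\epsilon>0$. If $pL\ge(1+\epsilon)N$, then w.h.p. $\mathcal H_1,\dots,\mathcal H_N$ are the $N$ hyperplanes containing the most pixels. If $pL\le(1-\epsilon)N$, then w.h.p. infinitely many enclosing simplices give the same pattern of zero abundances as $\mathcal T$.*

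*Proof:* Almost surely, no $\mathbf q$ with support $J$ of size $k\ge2$ annihilates $k$ vectors $\mathbf r[n]$ having $\mathbf r_J[n]\ne\mathbf 0$. Indeed, the exceptional values are parametrized by $\mathbf q$ up to scale and by all but one nonzero entry of each $\mathbf r_J[n]$. This is one parameter fewer than the number of nonzero entries.

Choose $k_0\ge2$ and $\eta>0$ with $\max\{p^2,\ p^{k_0}+p/(1+\epsilon)\}<p-2\eta$. By Hoeffding's inequality, w.h.p. every set of $k\le k_0$ coordinates vanishes in $(p^k\pm\eta)L$ of the vectors. So $\mathbf q$ annihilates at most $(p^2+\eta)L+k_0$ vectors if $k\le k_0$, and at most $(p^{k_0}+\eta)L+N$ otherwise. For large $N$, both counts are below $(p-\eta)L$, which every $\mathcal H_i$ attains.

For the second claim, w.h.p. $\mathcal H_1$ carries fewer than $N-1$ pixels. Apply (2) with $\mathbf w\ne\mathbf 0$ orthogonal to them. ∎

### 3.2. Global Optimality above the Threshold

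**Theorem 2** *Assume (A1)–(A3), with $\gamma\le1$, $p$ and $\epsilon>0$ fixed. Suppose that*
$$\gamma\le1/4,\qquad\text{or}\qquad p\le1/6,\qquad\text{or}\qquad p\ge5/6. \tag{3}$$
*There is $c>0$ such that, if $pL\ge(2+\epsilon)N$, then w.h.p. every enclosing simplex satisfies*
$$\operatorname{vol}\mathcal T'\ \ge\ \exp\Big(c\sum_{i=1}^Nd\big(\mathbf q_i/\|\mathbf q_i\|\big)\Big)\operatorname{vol}\mathcal T. \tag{4}$$
*In particular, $\mathcal T$ is the unique solution of Craig's problem. For $\gamma\le1$ without (3), the same conclusions hold if $pL\ge4N$.*

With $L=\lceil\delta N\rceil$, the proof distinguishes two conditions:

**(C1)** Either $\gamma\le1/4$ and $p\le2/5$, or $\gamma\le1$ and $p\le1/6$.

**(C2)** $\dfrac1{p\delta}+\dfrac1{\pi\theta\sigma^2}<\dfrac{\pi}{2(\pi-p)}$.

**Theorem 3** *Assume (A1)–(A3), with fixed $\gamma,p$ satisfying (C1) and fixed $\epsilon>0$. The SSC holds w.h.p. if $pL\ge(2+\epsilon)N$, and fails w.h.p. if $pL\le(2-\epsilon)N$.*

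Both theorems rest on the following statement about single hyperplanes, which is proved in the Appendix. Let $\bar{\mathbf r}=L^{-1}\sum_n\mathbf r[n]$.

**Lemma 1** *Let $\gamma\le1$, $p\delta>2$ and $L=\lceil\delta N\rceil$. There is $\kappa\in(0,1]$, depending only on $\gamma,p,\delta$, with the following property. For every $\varepsilon>0$ there is $\alpha>0$ such that w.h.p. every unit $\mathbf u\in\mathcal K$ satisfies:*

*(a) $\mathbf 1^T\mathbf u\ge1+\kappa d(\mathbf u)$ if $d(\mathbf u)\le\kappa$;*

*(b) $\mathbf 1^T\mathbf u\ge\|\mathbf u_J\|+\kappa d(\mathbf u)-\varepsilon$ whenever $|J|\le\alpha N$;*

*(c) $\mathbf 1^T\mathbf u\ge1+\kappa d(\mathbf u)-\varepsilon$, if (C1) holds;*

*(d) $\bar{\mathbf r}^T\mathbf u\ge1+\kappa d(\mathbf u)-\varepsilon$, if (C2) holds.*

*Proof of Theorems 2 and 3:* Adding pixels shrinks $\mathcal K$. So we may take $L=\lceil\delta N\rceil$, with $p\delta=2+\epsilon$ or $p\delta=4$ respectively.

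By (1), when $p\delta>2$, condition (C2) follows from $p(1/\gamma+p+2/\pi)\ge2$. This holds for $\gamma\le1/4$, $p\ge2/5$, and for $\gamma\le1$, $p\ge5/6$. When $p\delta=4$, (C2) holds for all $\gamma\le1$ and $p\ge1/6$, since its left side is below $0.523$ and its right side exceeds $0.527$. Hence (C1) or (C2) holds in every case.

Given $\mathbf Q$, let $\mathbf U$ have rows $\mathbf u_i=\mathbf q_i/\|\mathbf q_i\|$, and put $d_i=d(\mathbf u_i)$. Apply (b) with $\varepsilon=\kappa^2/4$, and fix the resulting $\alpha$. Since $\max_j|u_j|+d(\mathbf u)\ge1$, we get $\mathbf 1^T\mathbf u_i\ge\kappa/2$. The positive numbers $\mathbf 1^T\mathbf q_i$ sum to $N$, so their product is at most one. Therefore
$$|\det\mathbf Q|\le|\det\mathbf U|\Big/\prod_i\mathbf 1^T\mathbf u_i. \tag{5}$$

Under (C1), parts (a) and (c) give $\mathbf 1^T\mathbf u\ge1+\kappa d(\mathbf u)/2$ for all unit $\mathbf u\in\mathcal K$. This implies the SSC, and (4) follows from (5) and Hadamard's inequality. The same argument shows that the SSC always makes $\mathcal T$ optimal, so Theorem 1 gives the other half of Theorem 3.

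Now assume (C2). Put $t=\kappa^2/4$ and $d_*=\kappa t^2/2$. Call row $i$ *near* if $d_i\le d_*$ and *far* otherwise. Let $f$ be the number of far rows.

*Case 1: $f\ge\alpha N/2$.* Apply (d) with $\varepsilon=\kappa d_*\alpha/24$. W.h.p. $\sum_i\bar{\mathbf r}^T\mathbf q_i=\mathbf 1^T\bar{\mathbf r}\le(1+\varepsilon)N$. Repeating the derivation of (5) with $\bar{\mathbf r}$ in place of $\mathbf 1$, and using $|\det\mathbf U|\le1$, gives
$$\log|\det\mathbf Q|\le\varepsilon N-\sum_i\log(1+\kappa d_i-\varepsilon)\le3\varepsilon N-\frac\kappa2\sum_id_i\le-\frac\kappa4\sum_id_i .$$

*Case 2: $f<\alpha N/2$.* Let $J$ be the set of columns in which no near row has its entry of largest modulus. Then $|J|\ge f$. Multiply the columns outside $J$ by $t$, obtaining rows $\tilde{\mathbf u}_i$. By (5) and Hadamard's inequality,
$$|\det\mathbf Q|\le t^{|J|-f}\prod_{\rm near}\frac{\|\tilde{\mathbf u}_i\|/t}{\mathbf 1^T\mathbf u_i}\ \prod_{\rm far}\frac{\|\tilde{\mathbf u}_i\|}{\mathbf 1^T\mathbf u_i}.$$
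We check that each row contributes at most $e^{-cd_i}$, with $c$ depending only on $\kappa$.

- A near row has $\|\tilde{\mathbf u}_i\|/t\le(1+d_i^2/t^2)^{1/2}\le1+\kappa d_i/4$, whereas $\mathbf 1^T\mathbf u_i\ge1+\kappa d_i$ by (a).
- If $|J|\ge2f$, assign one factor $t$ to each far row. Its contribution is then at most $t/(\kappa/2)\le1/2$.
- If $|J|<2f$, a far row with $d_i\le\kappa$ contributes at most $1/(1+\kappa d_i)$, by (a).
- If $|J|<2f$ and $d_i>\kappa$, then $|J|\le\alpha N$ and $\|\tilde{\mathbf u}_i\|\le\min\{1,\|(\mathbf u_i)_J\|+t\}$. Part (b) gives $\mathbf 1^T\mathbf u_i\ge\|\tilde{\mathbf u}_i\|+\kappa^2/2$, so the contribution is at most $1/(1+\kappa^2/2)$.

This proves (4). If all $d_i=0$, invertibility and $\sum_i\mathbf q_i=\mathbf 1$ make $\mathbf Q$ a permutation matrix, which gives uniqueness. ∎

**Remark 1** Under (3), and away from $pL=2N$, the true simplex is w.h.p. globally optimal exactly when each of its facets passes the centroid test in (F1). These are $N$ separate linear feasibility problems. In this sense the hyperplane decomposition of [12] remains valid down to the threshold.

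## 4. SCOPE OF THE RESULT

Theorem 2 cannot hold for arbitrary abundance laws, as two examples show.

*Unequal materials.* Double the weights $r_j[n]$ of half of the materials. In (2), take $w_j=1$ on those materials and $w_j=-3/2$ on the others. Then $\mathbf 1^T\mathbf w<0$ for large $N$, while each pixel satisfies $\sum_{j\ge2}w_js_j>0$ except with probability $e^{-\Omega(N)}$. So Craig's criterion needs exponentially many pixels.

*Concentrated weights.* Let $p=1/4$, and let the nonzero weights lie in $[1,1.1]$. Except with probability $Le^{-\Omega(N)}$, all pixels lie in the simplex $\{s_j\le1.6/N\ \forall j\}$. This is a reflected copy of $\mathcal T$ scaled by $0.6$, so exponentially many pixels are again needed.

We have not determined the exact constant when $1/4<\gamma\le1$ and $1/6<p<5/6$, except where (C2) holds for all $p\delta>2$. The theorems concern the global minimizer for noiseless data. They do not give an efficient algorithm for finding it.

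## 5. CONCLUSIONS

For the model (A1)–(A3), with fixed $\gamma\le1$ and $p$ satisfying (3), the number of pixels per hyperplane separates three regimes as $N\to\infty$.

- Below $N$, even the full pattern of zero abundances does not determine the endmembers.
- Between $N$ and $2N$, the endmembers are identifiable, but Craig's criterion returns a different simplex.
- Above $2N$, Craig's criterion is exact, and (4) bounds the excess volume of every competitor. Under (C1), the SSC begins to hold at the same point.

## 6. APPENDIX: PROOF OF LEMMA 1

Throughout, $\xi_1,\xi_2,\dots$ are independent copies of $\xi$.

### 6.1. From the Pixels to One Random Variable

**Lemma 2** *Fix $\delta,M>0$ and $\varepsilon\in(0,1)$, and let $L=\lceil\delta N\rceil$. There is $\alpha\in(0,1)$ such that the following holds with probability $1-e^{-\Omega(N)}$. Let $\mathbf u$ be any unit vector and $\mu\in[0,M]$ any number such that*
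$$y_n=\mu+\mathbf u^T(\mathbf r[n]-\mathbf 1)\ge0\quad\forall n.$$
*Let $I$ index the $\lceil\alpha N\rceil$ largest $|u_j|$, let $b=\|\mathbf u_{I^c}\|$, and put*
$$Y=\mu+\sum_{j\in I}u_j(\xi_j-1)+\sigma bZ. \tag{6}$$
*Then $Y$ can be coupled with a random variable $y\ge0$ such that*
$$\|y-Y\|_2\le\sigma b/\sqrt\delta+\varepsilon,\qquad\mathbb Ey\le L^{-1}\sum_ny_n+\varepsilon. \tag{7}$$

*Proof:* Write $\mathbf z[n]=\mathbf r[n]-\mathbf 1$. For a large constant $T$, put
$$K=T^2,\qquad \phi(x)=\min\{T,\ x_++Kx_-\},\qquad \bar\phi(\mathbf y)=L^{-1}\sum_n\phi(y_n).$$
Let $\Theta(V,\rho)$ be the infimum of $\mathbb E\phi(V')$ over couplings with $\|V'-V\|_2\le\rho$. Moving $V'$ towards $V$ shows that $\Theta$ is $K$-Lipschitz in $\rho$. It is therefore also $K$-Lipschitz in the law of $V$, for the quadratic Wasserstein distance $W_2$.

We first show that, with probability $1-e^{-\Omega(N)}$,
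$$\bar\phi(\mathbf y)\ge\Theta(Y,\sigma b/\sqrt\delta)-\varepsilon/2\qquad\text{for all }\mathbf u,\mu. \tag{8}$$

*Step 1: Gaussian replacement.* Fix $I$, $\mu$ and $\mathbf u_I$, and let $t_n=\mu+\mathbf u_I^T\mathbf z_I[n]$. The vector $\mathbf u_{I^c}$ lies in the set $\{\|\mathbf w\|\le1,\ \max_j|w_j|\le(\alpha N)^{-1/2}\}$. Take an $\eta$-net $\mathcal W$ inside this set, with $|\mathcal W|\le(3/\eta)^N$, and define
$$F=\min_{\mathbf w\in\mathcal W}H_{\mathbf w},\qquad H_{\mathbf w}=\frac1L\sum_n\phi(t_n+\mathbf w^T\mathbf z_{I^c}[n])-\Theta_{\mathbf w}.$$
Here $\Theta_{\mathbf w}=\Theta(t_1+\sigma\|\mathbf w\|Z,\ \sigma\|\mathbf w\|/\sqrt\delta)$ is a deterministic number.

Replace $\phi$ by a mollification, and the minimum by $-(\beta L)^{-1}\log\sum_{\mathbf w}e^{-\beta LH_{\mathbf w}}$. For a fine mollification and a large constant $\beta$, this changes $F$ arbitrarily little, uniformly in $N$. The third derivative of the result in any one entry of $\mathbf z_{I^c}[n]$ is $O(N^{-3/2}/L)$.

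Replace these entries, one at a time, by centered normal variables of variance $\sigma^2$. The first two moments match and there are at most $NL$ entries, so by Taylor's formula the expectation changes by $O(N^{-1/2})$. Thus $\mathbb EF=\mathbb EF^G+o(1)$, where $F^G$ is the Gaussian version. The error is uniform in $I,\mu,\mathbf u_I$.

*Step 2: Gaussian comparison.* Let $\mathbf G,\mathbf g,\mathbf h,g_0$ have independent standard normal entries. Gordon's inequality [17] states that, for finite families of vectors and any constants $c_{il}$,
$$\mathbb E\min_i\max_l\{\mathbf v_l^T\mathbf G\mathbf w_i+g_0\|\mathbf v_l\|\|\mathbf w_i\|+c_{il}\}\ \ge\ \mathbb E\min_i\max_l\{\|\mathbf w_i\|\mathbf g^T\mathbf v_l+\|\mathbf v_l\|\mathbf h^T\mathbf w_i+c_{il}\}.$$
Condition on $\mathbf t$ and apply it, through finite approximations, to the right side of
$$F^G\ge\inf_{\mathbf w\in\mathcal W,\ \mathbf y'\in\mathbb R^L}\ \max_{\|\mathbf v\|\le K/\sqrt L}\big\{\bar\phi(\mathbf y')-\Theta_{\mathbf w}+\mathbf v^T(\mathbf t+\sigma\mathbf G\mathbf w-\mathbf y')\big\}.$$
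The term in $g_0$ costs $O(L^{-1/2})$, so
$$\mathbb EF^G\ge\mathbb E\inf_{\mathbf w,\mathbf y'}\Big\{\bar\phi(\mathbf y')-\Theta_{\mathbf w}+\frac K{\sqrt L}\Big(\big\|\mathbf t+\sigma\|\mathbf w\|\mathbf g-\mathbf y'\big\|-\sigma\|\mathbf w\|\|\mathbf h\|\Big)_+\Big\}-o(1).$$
The function $\bar\phi$ is $K/\sqrt L$-Lipschitz, so we may restrict $\mathbf y'$ to the ball on which the last term vanishes. The infimum over $\mathbf y'$ is then at least
$$\Theta\big(\hat V,\ \sigma\|\mathbf w\|\|\mathbf h\|/\sqrt L\big)-\Theta_{\mathbf w},$$
where $\hat V$ has the empirical law of the numbers $t_n+\sigma\|\mathbf w\|g_n$.

The pairs $(t_n,g_n)$ are i.i.d. with uniformly bounded sixth moments. Their empirical law therefore converges to their common law in expected $W_2$ distance, uniformly [23]. Also $\|\mathbf h\|/\sqrt L\to1/\sqrt\delta$ in mean. By the Lipschitz property of $\Theta$, we conclude that $\mathbb EF\ge-o(1)$.

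*Step 3: Uniformity.* Changing one pixel changes $F$ by at most $T/L$. By McDiarmid's inequality, $F\ge-\varepsilon/8$ except with probability $\exp(-\varepsilon^2L/(64T^2))$, for large $N$. For fixed $\eta$, the number of sets $I$ and of $\eta$-net points for $\mu$ and $\mathbf u_I$ is $\exp(O(\alpha\log(1/\alpha))N)$. So a union bound succeeds once $\alpha$ is small.

To pass from the nets to all points, put
$$S(\tau)=\sup_{\|\mathbf v\|\le1}L^{-1}\sum_n\min\{T,\ \tau|\mathbf v^T\mathbf z[n]|\}.$$
A matrix with i.i.d. centered entries of finite fourth moment has expected operator norm $O(\sqrt N+\sqrt L)$ [24]. Hence $\mathbb ES(\tau)\le C_0\tau$, with $C_0$ independent of $T$. By McDiarmid's inequality, $S(\tau)\le C_0\tau+\varepsilon/8$ for $\tau\in\{1,2K\eta\}$, with probability $1-e^{-\Omega(N)}$.

Rounding to the nets therefore changes the two sides of (8) by at most $\varepsilon/8+O(K\eta)$ in total. Choosing $\eta$ small, and then $\alpha$, proves (8).

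*Step 4: Truncation.* If all $y_n\ge0$, then $\bar\phi(\mathbf y)\le\min\{L^{-1}\sum_ny_n,\ M+S(1)\}$. By (8), there is a random variable $y'$ with $\|y'-Y\|_2\le\sigma b/\sqrt\delta$ and $\mathbb E\phi(y')\le\bar\phi(\mathbf y)+\varepsilon$. Since $\phi=T$ outside $[-1/T,T]$, the variable $y'$ leaves this interval with probability at most $C_1/T$, where $C_1=M+C_0+2$.

Let $y=y'$ when $0\le y'\le T$, and $y=0$ otherwise. Then $\mathbb Ey\le\mathbb E\phi(y')$ and
$$\|y-Y\|_2\le\sigma b/\sqrt\delta+1/T+\|Y\|_4\,(C_1/T)^{1/4}.$$
As $\|Y\|_4$ is uniformly bounded, (7) holds if $T$ was chosen large enough. ∎

### 6.2. Two Scalar Inequalities

The first inequality says that the lower tail of (6) is smallest when its non-Gaussian part is a single positive term.

**Lemma 3** *Let $\gamma\le1$ and $a=\|\mathbf u_I\|$. For any square-integrable $V$ independent of $\xi$ and the $\xi_j$,*
$$\mathbb E\Big(V+\sum_{j\in I}u_j(\xi_j-1)\Big)_-^2\ \ge\ \mathbb E\big(V+a(\xi-1)\big)_-^2 .$$

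*Proof:* A gamma variable of shape $\gamma<1$ is the product of an exponential variable and an independent Beta$(\gamma,1-\gamma)$ variable. So, for $\gamma\le1$, $\xi$ is an exponential variable times an independent nonnegative factor. Such products are infinitely divisible [25]. Since $\xi\ge0$, it has no Gaussian part, and its Lévy measure $\nu$ is carried by $(0,\infty)$.

Let $X,X_j$ be independent Lévy processes distributed as $\xi-1$ at time one. Let $g$ be a mollification of $x_-^2$, so that $g''$ is bounded and nonincreasing. Put $V_t=V+aX(t)+\sum_ju_jX_j(1-t)$. The generator formula, with Taylor's remainder, gives
$$\frac{d}{dt}\mathbb Eg(V_t)=\sum_ju_j^2\int_0^\infty\!\!\int_0^1(1-\tau)\,\mathbb E\big[g''(V_t+\tau ah)-g''(V_t+\tau u_jh)\big]\,d\tau\,h^2\nu(dh).$$
This is nonpositive because $u_j\le a$. Integrate over $t\in[0,1]$ and remove the mollification. ∎

**Lemma 4** *Under (C1), if $a,b\ge0$ and $a^2+b^2=1$, then*
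$$\mathbb E\big(1+a(\xi-1)+\sigma bZ\big)_-^2\ge p\sigma^2b^2/2.$$

*Proof:* Let $m(t)=\mathbb E(Z-t)_+^2$. We first show that
$$m(t)\ge\tfrac12(1-0.4t)_+^4\qquad(t\ge0). \tag{9}$$
On $[0,2.5]$, let $D$ be the left side minus the right side. Then $D''''=2t\varphi(t)-0.3072$, where $\varphi$ is the normal density, and this has sign pattern $(-,+,-)$. The signs of $(D,D',D'',D''')$ are $(0,+,+,-)$ at $0$ and $(+,-,+,-)$ at $2.5$. Successively, then, $D'''$ has at most the pattern $(-,+,-)$, $D''$ has at most $(+,-,+)$, and $D'$ has $(+,-)$. So $D$ rises and then falls between nonnegative endpoint values, which proves (9).

Assume $b>0$, and put
$$x=\frac b{1+a}\in(0,1],\qquad W=\frac1\sigma\Big(x+\frac{1-x^2}{2x}\,\xi\Big).$$
The expectation in the lemma equals $\sigma^2b^2\,\mathbb Em(W)$. By (9), it suffices to show that $P:=\mathbb E(1-0.4W)_+^4\ge p$. We use numbers $\ell\ge1/\sigma$ and $k\le\sigma\theta(1-0.3\ell)$ from Table 1.

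If $x\ge3/4$, then $\mathbb EW\le25\ell/24$. Jensen's inequality gives $P\ge P_1:=(1-5\ell/12)^4$.

If $x\le3/4$, put $v=1-0.4x/\sigma$ and $h=(1-x^2)/(5x\sigma\theta v)$. Let $E$ be a standard exponential variable, and let $J_l=\mathbb E(1-hE)_+^l$. Averaging over the beta factor of $\xi$ by Jensen's inequality gives $P\ge v^4(p+\theta J_4)$. Integration by parts gives $1-5hJ_4=J_5\le J_4$, so
$$J_4\ge\frac1{1+5h}\ge\frac{kx}{kx+1-x^2}\ge\frac{4kx}{4+k^2}.$$
Therefore
$$\frac Pp\ge(1-0.4\ell x)^4\Big(1+\frac\theta p\,\frac{4kx}{4+k^2}\Big).$$
The right side is log-concave in $x$ and equals one at $x=0$. It is thus at least one on $[0,3/4]$, provided its value $P_2$ at $x=3/4$ is.

Table 1 verifies $P_1\ge p$ and $P_2\ge1$. By (1), the quantities $1/\sigma$, $\sigma\theta$ and $\theta/p$ all decrease in $p$, so only the endpoints of each interval need checking. ∎

**Table 1.** Constants for Lemma 4.

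| $\gamma\le$ | range of $p$ | $\ell$ | $k$ | $P_1\ge$ | $P_2\ge$ |
|---|---|---|---|---|---|
| 1/4 | (0, 1/3] | 0.5 | 1.4 | 0.392 | 1.25 |
| 1/4 | [1/3, 2/5] | 0.4 | 1.4 | 0.482 | 1.23 |
| 1 | (0, 1/9] | 1 | 0.69 | 0.115 | 1.12 |
| 1 | [1/9, 0.15] | 0.9 | 0.72 | 0.152 | 1.05 |
| 1 | [0.15, 1/6] | 0.86 | 0.73 | 0.169 | 1.03 |

### 6.3. Completion of the Proof

Below, the positive constants $c,C$ depend only on $\gamma,p,\delta$, and not on $\varepsilon$ or $\alpha$. We take $\varepsilon$ small, and it suffices to obtain errors $C\varepsilon$.

Put $M=2+\sigma$. Since $\delta>2$, Chebyshev's inequality gives $\|\bar{\mathbf r}-\mathbf 1\|\le\sigma$ w.h.p. Hence (a)–(d) are immediate when $\mathbf 1^T\mathbf u>M$. Otherwise, apply Lemma 2 with $\mu=(\mathbf 1^T\mathbf u)_+$. Write $a=\|\mathbf u_I\|$ and $d=d(\mathbf u)$, so that $a^2+b^2=1$ and $b\le d$. Since $y\ge0$, (7) gives
$$\|Y_-\|_2\le\sigma b/\sqrt\delta+\varepsilon. \tag{10}$$

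*A bound for small $b$.* Fix a bounded function $\omega\ge0$ with $\mathbb E\omega(\xi)=1$ and $\mathbb E[\xi\omega(\xi)]=3$. One exists because $\xi$ is unbounded. Define
$$w_t(\xi)=\begin{cases}1+t\,(1_{\{\xi=0\}}/p-1),&0\le t\le1,\\ 1+\tfrac{|t|}2(\omega(\xi)-1),&-2\le t<0.\end{cases}$$
Then $w_t\ge0$, $\mathbb Ew_t=1$, $\mathbb E[(\xi-1)w_t]=-t$ and $\mathbb Ew_t^2\le1+Ct^2$. For $\mathbf t\in[-2,1]^I$ with $\|\mathbf t\|\le2$, the product $w=\prod_jw_{t_j}(\xi_j)$ has $\|w\|_2\le C$. Since $\mathbb E[wY]\ge-\|w\|_2\|Y_-\|_2$, (10) yields
$$\mu\ge\mathbf t^T\mathbf u_I-C(b+\varepsilon). \tag{11}$$

Say $u_1$ has the largest modulus. If $|u_1|\le1/2$, take $\mathbf t=2\mathbf u_I$, so that $\mathbf t^T\mathbf u_I=2-2b^2$. Otherwise take $t_1=\operatorname{sign}u_1$ and $t_j=u_j/d$ for $j\ne1$ (zero if $d=0$). Then $\mathbf t^T\mathbf u_I\ge|u_1|+d-b$, and $1-|u_1|\le0.6d$. In both cases,
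$$\mu\ge1+0.4d-C(b+\varepsilon). \tag{12}$$

*Part (b).* Apply Lemma 3, keep only the event $\xi=0$, and use the Cauchy–Schwarz inequality with $\sqrt2Z_-$. This gives
$$\|Y_-\|_2\ge\sqrt p\,\|(\mu-a+\sigma bZ)_-\|_2\ge\sqrt p\,\Big(\frac{a-\mu}{\sqrt\pi}+\frac{\sigma b}{\sqrt2}\Big).$$
Since $p\delta>2$, (10) gives $\mu\ge a+cb-C\varepsilon$. A convex combination with (12) eliminates $b$ and leaves $\mu\ge a+cd-C\varepsilon$. As $a+d\ge1$, we get $\mu>0$, so $\mu=\mathbf 1^T\mathbf u$. Finally, $a\ge\|\mathbf u_J\|$ whenever $|J|\le\alpha N$.

*Part (a).* Fix $\delta'\in(2,p\delta)$. W.h.p., each coordinate vanishes in at least $\lceil\delta'(N-1)\rceil$ of the $\mathbf r[n]$. Apply Lemma 2 to the other $N-1$ coordinates of that many of these vectors, with a small fixed $\varepsilon$. The exponential probability bound permits a union over the $N$ coordinates.

Let $\mathbf v\in\mathbb R^{N-1}$ be a unit vector that is nonnegative on such a set of vectors, and suppose $\mathbf 1^T\mathbf v\le M$. Let $\mu',b',Y'$ be its associated quantities. By Jensen's inequality,
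$$\|Y'_-\|_2\ge\|(\mu'+\sigma b'Z)_-\|_2\ge\sigma b'/\sqrt2-\mu'.$$
Using $\delta'$ in (10) and (12), we obtain $\mu'\ge cb'-\varepsilon$ and $\mu'\ge1-C(b'+\varepsilon)$. Together these give $\mathbf 1^T\mathbf v\ge c_1$, for a constant $c_1\in(0,1]$.

Now let $d$ be small. If $u_1>0$, apply this bound to $(u_2,\dots,u_N)$ after normalization. We obtain
$$\mathbf 1^T\mathbf u\ge\sqrt{1-d^2}+c_1d\ge1+c_1d/2.$$
If $u_1<0$, then (11) with $\mathbf t=-2\mathbf e_1$ gives $\mathbf 1^T\mathbf u\ge3/2$. This proves (a).

*Part (c).* Lemmas 3 and 4 give $\|Y_-\|_2\ge\sigma b\sqrt{p/2}-(\mu-1)_+$. By (10), it follows that $b\le C((\mu-1)_++\varepsilon)$. Substituting this into (12) gives $\mu\ge1+cd-C\varepsilon$.

*Part (d).* Put $\rho=\sigma b/\sqrt\delta+\varepsilon$ and $Y^*=\mu+a(\xi-1)+\sigma bZ$. For $\lambda>0$ and $y\ge0$, completing the square gives
$$y+\frac{(y-Y)^2}{2\lambda}\ge Y-\frac\lambda2+\frac{(Y-\lambda)_-^2}{2\lambda}.$$
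Take expectations, and replace $Y$ by $Y^*$ in the last term using Lemma 3. For any weight $w\ge0$ with $\mathbb Ew=1$, apply $x_-^2\ge-2\lambda wx-\lambda^2w^2$ with $x=Y^*-\lambda$. The result is
$$\mathbb Ey\ge\mathbb E[w(\mu-Y^*)]-\frac\lambda2(\mathbb Ew^2-1)-\frac{\rho^2}{2\lambda}.$$

Choose $w=\sqrt{2\pi}\,Z_-\,w_a(\xi)$. Then
$$\mathbb E[w(\mu-Y^*)]=a^2+\sigma b\sqrt{\pi/2},\qquad \mathbb Ew^2=\pi(1-\theta b^2)/p.$$
Optimizing over $\lambda$ and using $a^2=1-b^2$,
$$\mathbb Ey\ge1+\sigma b\left(\sqrt{\frac\pi2}-\frac b\sigma-\sqrt{\frac{\pi-p-\pi\theta b^2}{p\delta}}\right)-C\varepsilon .$$
By the Cauchy–Schwarz inequality and (C2),
$$\left(\frac b\sigma+\sqrt{\frac{\pi-p-\pi\theta b^2}{p\delta}}\right)^2\le(\pi-p)\Big(\frac1{\pi\theta\sigma^2}+\frac1{p\delta}\Big)<\frac\pi2 .$$
Hence $\mathbb Ey\ge1+cb-C\varepsilon$. Also $\mathbb Ey\ge\mu-\rho\ge1+0.4d-C(b+\varepsilon)$, by (12). Eliminating $b$ gives $\mathbb Ey\ge1+cd-C\varepsilon$.

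Since $L^{-1}\sum_ny_n=\bar{\mathbf r}^T\mathbf u$, part (d) follows from (7). Taking $\kappa$ small enough for all four parts completes the proof. ∎
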